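\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dn}{\partial_{n}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\nS}{\nabla_{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{On false minimizers of the coupled complex boundary method for the exterior Bernoulli problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coupled complex boundary method (CCBM) solves the exterior Bernoulli problem by minimizing the imaginary part of the solution of a complex Robin problem. Its shape Hessian is never $H^1$-coercive at a solution. We ask whether it can be coercive at some other critical shape, and which shapes can occur. For every Bernoulli constant $\lambda<0$ we construct uniformly convex strict local minimizers, with coercive Hessian and arbitrarily small cost, that are not solutions. The Kohn--Vogelius functional has no false convex critical shapes at all. We then classify the limiting profiles of local minimizers that lie far from the fixed boundary. If $|\lambda|<1/(3\sqrt3)$ there are none. If $|\lambda|>1/(3\sqrt3)$ they are exactly the real analytic shapes. The minimizers we construct attract the Sobolev gradient flow exponentially. The fixed boundary in our examples is a topological sphere in three dimensions and a finite union of circles in two.
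\end{abstract}

\section{Introduction}
Consider nonempty bounded open sets $A\Subset B$ in $\mathbb{R}^d$, $d\in\{2,3\}$, with smooth boundaries $\Gamma=\partial A$ and $\Sigma=\partial B$, such that $\Sigma$ and $\Omega=B\setminus\overline A$ are connected. Given $A$ and $\lambda<0$, the exterior Bernoulli problem asks for a set $B$ for which one can solve
\begin{equation}\label{eq:B}
-\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad u=0\ \text{ and }\ \dn u=\lambda\ \text{on }\Sigma .
\end{equation}

A common numerical strategy is to minimize a nonnegative shape functional that vanishes exactly at solutions. One example is the Kohn--Vogelius functional $J_{KV}=\frac12\int_\Omega|\nabla(u_N-u_D)|^2$, where $u_D$ and $u_N$ satisfy only the Dirichlet and only the Neumann condition on $\Sigma$, respectively \cite{BP,EH}. Rabago \cite{R} proposed another, based on the coupled complex boundary method of Cheng, Gong, Han and Zheng \cite{CGHZ}. One solves
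\begin{equation}\label{eq:C}
-\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad \dn u+iu=\lambda\ \text{on }\Sigma,
\end{equation}
writes $u=u_1+iu_2$, and minimizes $J(\Omega)=\frac12\int_\Omega u_2^2$. The method has since been applied to Stokes free surfaces \cite{RN} and to cavity detection \cite{ECAR}, among other problems.

The second-order theory of these formulations concerns the true solution \cite{EH,GL,R}. The standard sufficient condition for a stable minimum is coercivity of the shape Hessian in its energy space \cite{DL,EHS}, which for $J$ is $H^1(\Sigma)$. It is shown in \cite{R} that this condition fails at solutions of \eqref{eq:B}. The same paper notes that other critical shapes might exist, and reports that CCBM stalls less often than the Kohn--Vogelius method. We know of no earlier study of these other critical shapes.

Here we ask whether they can satisfy the coercivity condition that the solutions violate. They can, for every $\lambda$, and they can be nearly round (Theorem \ref{thm:convex}). Our main result, Theorem \ref{thm:main}, determines which shapes occur far from $\Gamma$, where iterations are usually started. The answer changes from no shape to every analytic shape at $|\lambda|=1/(3\sqrt3)$.

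In our examples $A$ acts as a porous screen. Moving $\Sigma$ outward enlarges the domain of integration, but it also lowers $|u_2|$ behind the screen, and the two effects can balance. The description of such screens by measures is classical \cite{CM,DMM}. The free boundary condition that we meet in the limit, a prescribed product of two normal derivatives, has been studied from the viewpoint of regularity in \cite{MTV}.

Section \ref{sec:2} states the results and compares $J$ with $J_{KV}$. In Section \ref{sec:3} we compute the shape derivatives of a relaxed cost and show how to return from measures to sets. Section \ref{sec:4} proves the two theorems, and Section \ref{sec:5} treats the gradient flow. A lemma on boundary operators is proved in the Appendix.

\section{False minimizers in the CCBM setting}\label{sec:2}
\subsection{Formulation and notations}
Throughout, $k=-\lambda>0$. We write $\II$ for the second fundamental form of $\Sigma$ and $\kappa$ for its trace, which is positive on spheres. The norms of $C^{l,\alpha}(\Sigma)$ and $H^s(\Sigma)$ are $|\cdot|_l$ and $\|\cdot\|_s$, with $\alpha\in(0,1)$ fixed. Surfaces near $\Sigma$ are normal graphs $\Sigma_\rho=\{y+\rho(y)n(y)\}$, and convergence of surfaces means convergence of $\rho$. Local minimality refers to the norm $|\rho|_2$.

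\begin{definition}
A smooth surface $\Sigma$ is a \emph{trap} for $(A,\lambda)$ if, for some $c>0$ and all deformation fields $V$ vanishing on $\Gamma$,
\[
J(\Omega)>0,\qquad dJ(\Omega)[V]=0,\qquad d^2J(\Omega)[V,V]\geqslant c\|V\cdot n\|_1^2 .
\]
The set $A$ is \emph{elementary} if $d=3$ and $\overline A$ is diffeomorphic to a closed ball, or if $d=2$ and $\overline A$ is a finite union of disjoint closed disks.
\end{definition}
Every trap is a strict local minimizer; see (F2) in subsection \ref{sec:der}.

\begin{theorem}[Convex traps]\label{thm:convex}
Let $\lambda<0$ and $r_0>(3d-2)/(2|\lambda|)$. There are elementary sets $A_j$ and traps $\Sigma_j$ for $(A_j,\lambda)$ that converge in $C^\infty$ to a sphere of radius $r_0$, with costs tending to zero. Problem \eqref{eq:B} for $(A_j,\lambda)$ has a solution whose free boundary converges to a concentric sphere of radius $r_*>r_0$.
\end{theorem}

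\begin{definition}
A smooth connected surface $\Sigma=\partial B$ is a \emph{remote profile} for $\lambda$ if there are a compact set $K\subset B$, numbers $L_j\to\infty$, sets $A_j\subset L_jK$, and smooth local minimizers $\Sigma_j$ of $J$ for $(A_j,\lambda)$, such that $L_j^{-1}\Sigma_j\to\Sigma$ in $C^\infty$.
\end{definition}
These minimizers are far from being solutions. By Lemmas \ref{lem:op} and \ref{lem:symbol} below, $u_2\to|\lambda|$ and $\dn u_D\to0$ uniformly on $\Sigma_j$.

\begin{theorem}[Classification of remote profiles]\label{thm:main}
Let $\lambda<0$.
\begin{enumerate}
\item[(i)] If $|\lambda|<1/(3\sqrt3)$, there is no remote profile.
\item[(ii)] If $|\lambda|>1/(3\sqrt3)$, then $\Sigma$ is a remote profile if and only if it is real analytic. In that case the $A_j$ can be taken elementary and the $\Sigma_j$ can be taken to be traps.
\end{enumerate}
\end{theorem}

\begin{remark}
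A dilation turns the condition $\dn u+i\beta u=\lambda$, $\beta>0$, into that of \eqref{eq:C} with constant $\lambda/\beta$. Hence a coupling weight $\beta>3\sqrt3\,|\lambda|$ removes all remote profiles, and the constant $3\sqrt3$ is optimal.
\end{remark}

\subsection{Comparison with the Kohn--Vogelius method}
Theorem \ref{thm:convex} has no analogue for $J_{KV}$, whatever the set $A$.

\begin{proposition}
If $\Sigma$ is critical for $J_{KV}$ and $\kappa\geqslant0$, then $\Omega$ solves \eqref{eq:B}.
\end{proposition}
\begin{proof}
We have $J_{KV}=\frac12\int_\Omega|\nabla u_D|^2-\min\{\frac12\int_\Omega|\nabla f|^2+k\int_\Sigma f: f|_\Gamma=1\}$. Differentiating the two energies gives the known optimality condition \cite{BP,EH}
\[
k^2-|\nabla u_D|^2-|\nS u_N|^2-2k\kappa u_N=0\quad\text{on }\Sigma .
\]
The harmonic function $u_N-u_D$ vanishes on $\Gamma$. On $\Sigma$ it equals $u_N$ and has normal derivative $|\nabla u_D|-k$. At a positive maximum, Hopf's lemma gives $|\nabla u_D|>k$, so the left side above is negative. At a negative minimum we have $|\nabla u_D|<k$ and $\nS u_N=0$, so it is positive. Hence $u_N=u_D$.
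\end{proof}

\section{Shape derivatives}\label{sec:3}
\subsection{The relaxed cost}
By a \emph{medium} $m$ in $B$ we mean either a set $\overline A$ as above, or a compactly supported measure $q\,dx+\mu\,d\sigma|_\Xi$, where $q,\mu\geqslant0$ are bounded and $\Xi$ is a smooth closed hypersurface. For $m=\overline A$, the operator $-\Delta+m$ means $-\Delta$ in $B\setminus\overline A$, acting on functions that vanish on $\overline A$.

Let $\cG=\cG_m:L^2(B)\to H^1_0(B)$ be the inverse of $-\Delta+m$. Let $Ef$ solve $(-\Delta+m)Ef=0$ with trace $f$ on $\Sigma$. Green's formula gives $E^*=-\dn\cG$. For $\ep\in[0,1]$ set
\[
\Lambda=\dn E,\qquad M=E^*E,\qquad \tau=-i\ep,\qquad R=(1+\tau\Lambda)^{-1},\qquad \omega=1+i/k .
\]
The operators $\Lambda$ and $M$ are self-adjoint and nonnegative on $L^2(\Sigma)$. Thus $R$ is symmetric for the bilinear pairing $\int_\Sigma fg$, and $R$ and $\ep\Lambda R$ have norm at most one.

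Define the state $w$, the real function $v=\Rea(\omega w)$, and the adjoint state $P$ by
\[
(-\Delta+m)w=0,\quad (-\Delta+m)P=v\quad\text{in }B,\qquad w+\tau\dn w=1,\quad P+\tau\dn P=0\quad\text{on }\Sigma .
\]
The relaxed cost is $\cJ_\ep=\frac12\int_Bv^2$. If $m=\overline A$ and $\ep=1/L$, then $u(x)=1-(1-ik)w(x/L)$ solves \eqref{eq:C} in $L\Omega$, and $u_2(x)=kv(x/L)$. Therefore
\begin{equation}\label{eq:scale}
J(L\Omega)=k^2L^d\cJ_{1/L}.
\end{equation}
On $\Sigma$ we have $w=R1$, and we put
\begin{equation}\label{eq:ab}
a=\dn w=R\Lambda1,\qquad b=-\dn P=RMv,\qquad \gamma=\Rea(\omega\tau ab).
\end{equation}

In the next lemma, functions on $\Sigma_\rho$ are identified with functions on a fixed smooth $\Sigma=\partial B$. Its proof is in the Appendix.

\begin{lemma}\label{lem:op}
Let $K\subset B$ be compact. The following statements hold uniformly in $\ep\in[0,1]$ and in the media carried by $K$.
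\begin{enumerate}
\item[(a)] Let $l\geqslant2$. On a small ball of $C^{l,\alpha}$, the operators $\Lambda$ and $M$ depend smoothly on $\rho$, with bounded derivatives of each order, as maps $C^{l,\alpha}\to C^{l-1,\alpha}$ and $H^{1/2}\to H^{-1/2}$. For $\ep>0$ the same holds for $R$, acting in the opposite direction, with bounds of the form $C\ep^{-N}$.
\item[(b)] Let $\rho$ be small and range over a bounded subset of $C^\infty$. Then $\Lambda$, $M$ and $R$ are classical pseudodifferential operators. The operators $\Lambda-\sqrt{-\Delta_{\Sigma_\rho}}$, $M$ and $R$ are bounded on each $H^s$, $s\geqslant0$. The commutators $[\Lambda,f]$ are bounded on $L^2$ for $f$ in a bounded subset of $C^\infty$.
\item[(c)] At $\rho=0$, the differences $\Lambda_m-\Lambda_{m'}$ and $M_m-M_{m'}$ map $H^{-s}$ to $H^s$ with norm at most $C_s\|\cG_m-\cG_{m'}\|_{L^2\to L^2}$, for every $s$.
\end{enumerate}
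\end{lemma}

We shall also use the ground state transform. If $m$ is a measure and $E1$ is positive and Lipschitz on $\overline B$, then for $\zeta\in H^1(B)$
\begin{equation}\label{eq:gs}
\int_\Sigma\zeta\,\Lambda f=\int_B(E1)^2\,\nabla\frac{Ef}{E1}\cdot\nabla\zeta+\int_\Sigma(\Lambda1)f\zeta .
\end{equation}
To see this, test the equation for $Ef$ with $\zeta E1$ and the equation for $E1$ with $\zeta Ef$, for smooth $\zeta$, and subtract.

\subsection{Computation of the shape gradient and the shape Hessian}\label{sec:der}
For functions $f,h$ on $\Sigma$, let
\[
S_fh=-\kappa fh+\tau\dv_\Sigma(h\nS f),\qquad T_fh=fh+\tau S_fh .
\]

\begin{proposition}\label{prop:der}
Let a smooth surface $\Sigma$ move with normal speed $h$, and let a dot denote differentiation along normal trajectories. Then $\dot\cJ_\ep=\int_\Sigma Gh$, where
\begin{equation}\label{eq:G}
G=\tfrac12v^2+\gamma\kappa-\Rea\big[\omega(ab-\tau^2\nS a\cdot\nS b)\big].
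\end{equation}
With $v'=-\Rea(\omega RT_ah)$, we have
\begin{equation}\label{eq:dots}
\dot a=R\big(S_ah-\Lambda(ah)\big),\qquad \dot b=R\big(S_bh-\Lambda(bh)+vh+Mv'\big).
\end{equation}
The form $Q(h)=\int_\Sigma h\dot G$, which is the shape Hessian when $G=0$, equals
\begin{equation}\label{eq:Q}
\begin{aligned}
Q(h)={}&\int_\Sigma\Big[v'Mv'+2vv'h+v\Rea(\omega a)h^2+\nS(\gamma h)\cdot\nS h-\gamma|\II|^2h^2\Big]\\
&+\Rea\Big\{\omega\int_\Sigma\Big[2\,T_bh\;\Lambda RT_ah-S_ah\;T_bh-S_bh\;T_ah-2\tau^2\,\II(\nS a,\nS b)h^2\Big]\Big\}.
\end{aligned}
\end{equation}
\end{proposition}
For $m=\overline A$ and $\ep=1$, the function $k^2G$ is the shape gradient of \cite{R}.
\begin{proof}
The derivatives exist by Lemma \ref{lem:op}(a) and its proof. Let a prime denote the Eulerian derivative. For a function $F$ defined near $\Sigma$,
\[
\dot F=F'+h\dn F,\qquad (\dn F)^{\boldsymbol\cdot}=\dn F'+h\Delta F-\kappa h\,\dn F-\dv_\Sigma(h\nS F).
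\]
Since $w=1-\tau a$ and $P=\tau b$ on $\Sigma$, this yields
\[
\dot a=\Lambda w'+S_ah,\quad w'=-ah-\tau\dot a,\qquad \dot b=-\Lambda P'+Mv'+vh+S_bh,\quad P'=bh+\tau\dot b,
\]
where $v'=\Rea(\omega w')$. Hence $w'=-RT_ah$, and \eqref{eq:dots} holds. By Hadamard's formula and \eqref{eq:ab},
\[
\dot\cJ_\ep=\int_\Sigma\big(\tfrac12v^2h+v'Mv\big)=\int_\Sigma\big(\tfrac12v^2h-\Rea(\omega\,b\,T_ah)\big).
\]
An integration by parts gives \eqref{eq:G}.

Next we differentiate \eqref{eq:G}. We have $\dot\kappa=-\Delta_\Sigma h-|\II|^2h$, and the inverse metric has derivative $-2h\,\II$. Thus
\[
Q(h)=\int_\Sigma(v\dot v+\gamma\dot\kappa)h-\Rea\Big\{\omega\int_\Sigma\big[\dot a\,T_bh+\dot b\,T_ah+2\tau^2\,\II(\nS a,\nS b)h^2\big]\Big\}.
\]
Insert $\dot v=v'+\Rea(\omega a)h$ and \eqref{eq:dots}. The identity $R(S_fh-\Lambda(fh))=S_fh-\Lambda RT_fh$ and the symmetry of $R$ give \eqref{eq:Q}.
\end{proof}

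In graph coordinates, the $L^2(\Sigma)$-gradient of $\rho\mapsto\cJ_\ep(\Sigma_\rho)$ is $\cF(\rho)=\jmath\,G$, where $\jmath=\det(I+\rho\,\II)$. Its derivative $\cL=D\cF(\rho)$ is symmetric. Let $n_0$ be the normal of the reference surface, $n_0^\top$ its part tangent to $\Sigma_\rho$, and $h=(n_0\cdot n)\eta$. Then $\cL\eta=\jmath\,(\dot G+\eta\,n_0^\top\cdot\nabla_{\Sigma_\rho}G)+G\eta\,\partial_\rho\jmath$, so
\begin{equation}\label{eq:graph}
\int_\Sigma\eta\,\cL\eta=Q(h)-\int_{\Sigma_\rho}G\dv_{\Sigma_\rho}(h\eta\,n_0^\top)+\int_\Sigma G\eta^2\partial_\rho\jmath=Q(h)+O\big(\|G\|_{L^\infty}\|\eta\|_1^2\big).
\end{equation}
For $\ep>0$, these formulas and Lemma \ref{lem:op} have three consequences. All bounds are uniform in the medium.
\begin{enumerate}
\item[(F1)] The map $\cF:C^{l+2,\alpha}\to C^{l,\alpha}$ is smooth on a fixed ball, with $\|D^2\cF\|\leqslant C\ep^{-N}$. For $\rho$ bounded in $C^\infty$, we have $\cL\eta=-\jmath\gamma\Delta_{\Sigma_\rho}h+\mathcal R\eta$, where $\mathcal R$ has order one and $|\mathcal R\eta|_l\leqslant C\ep^{-N}|\eta|_{l+1}$ for $l\geqslant1$. Here $N$ depends only on $l$. In particular, if $G=0$ and $Q$ is $H^1$-coercive, then $\gamma>0$ and $\cL:C^{l+2,\alpha}\to C^{l,\alpha}$ is an isomorphism.
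\item[(F2)] For fixed $\ep$, \eqref{eq:graph} is a bounded form on $H^1$ that is Lipschitz in $\rho\in C^{2,\alpha}$. Indeed, $a,b,v\in C^{2,\alpha}$ depend smoothly on $\rho$, and $\Lambda R=(1-R)/\tau$. By Taylor's formula, the cost near a trap grows at least like $c\|\rho\|_1^2$.
\item[(F3)] A zero $\rho\in C^{3,\alpha}$ of $\cF$ with $\gamma>0$ is smooth. Indeed, if $\rho\in C^{l,\alpha}$, then $a,b,v\in C^{l,\alpha}$, so \eqref{eq:G} gives $\kappa\in C^{l-1,\alpha}$, and hence $\rho\in C^{l+1,\alpha}$.
\end{enumerate}

\subsection{From measures to fixed boundaries}
\begin{proposition}\label{prop:real}
Let $\ep>0$, and let $m\neq0$ be a measure medium supported in a connected open set $U\Subset B$. Suppose that $\Sigma$ is smooth, $\cJ_\ep>0$, $G=0$, and $Q$ is $H^1$-coercive. Then there are elementary sets $A_j\Subset U$ and surfaces $\Sigma_j\to\Sigma$ in $C^\infty$ with the same properties for the media $\overline{A_j}$. The costs converge.
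\end{proposition}

We need the following standard form of the inverse function theorem. It is the contraction principle applied to $x\mapsto x-DF(x_0)^{-1}F(x)$.

\begin{lemma}\label{lem:newton}
Let $F$ be a $C^2$ map between Banach spaces, defined on the closed ball of radius $r$ about $x_0$. Suppose that $\|DF(x_0)^{-1}\|\leqslant C_0$, $\|D^2F\|\leqslant C_0$, and $\|F(x_0)\|\leqslant\min\{r/(2C_0),1/(4C_0^3)\}$. Then $F$ has a zero within distance $2C_0\|F(x_0)\|$ of $x_0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:real}]
Dal Maso and Malusa \cite{DMM} proved the following for any nonnegative Radon measure $m$ that vanishes on sets of zero capacity. In each cube of a grid of mesh $1/j$, place a concentric ball whose capacity, relative to the inscribed ball, is the mass of the cube. If $A_j$ is the union of these balls, then $\cG_{\overline{A_j}}F\to\cG_mF$ in $L^2(B)$ for every $F\in L^2(B)$. The Green operators are self-adjoint and uniformly bounded from $L^2$ to $H^1_0$, so they converge in norm. For large $j$ we have $A_j\Subset U$.

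If $d=3$, join the balls in a chain by disjoint smooth arcs in $U$, transversal to the spheres. The union has arbitrarily thin smooth neighborhoods diffeomorphic to a ball. Arcs have zero capacity, so the Green operators of these neighborhoods converge to that of the balls. We may therefore take $A_j$ elementary in both dimensions. The balls do not depend on $B$, so we can arrange the same convergence simultaneously in a second domain containing $B$.

Let $\cF_j$ be the gradient for $\overline{A_j}$. By Lemma \ref{lem:op}(c) and Proposition \ref{prop:der}, $\cF_j(0)\to0$ in $C^\infty$. Likewise $D\cF_j(0)\to D\cF(0)$ in norm, both from $C^{l+2,\alpha}$ to $C^{l,\alpha}$ and as forms on $H^1$. By (F1) and Lemma \ref{lem:newton}, $\cF_j$ has a zero $\rho_j\to0$ in $C^{l+2,\alpha}$. By (F2) the Hessian at $\rho_j$ is coercive, and by (F3) $\rho_j$ is smooth. Letting $l$ grow slowly with $j$ gives convergence in $C^\infty$. The costs converge because $\cJ_\ep=\frac12\int_\Sigma vMv$.
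\end{proof}

\section{Stability analysis of the critical shapes}\label{sec:4}
\subsection{Convex traps}
\begin{proof}[Proof of Theorem \ref{thm:convex}]
Let $\ep=1$ and let $B$ be the ball of radius $r_0$, so that $\kappa=(d-1)/r_0$. For small $s>0$ and $\psi\in(0,1)$, put
\[
\Theta(r)=1+\frac1s\int_{r_0}^r\Big(\frac{r_0}{t}\Big)^{d-1}dt .
\]
Let $m$ be the surface measure of density $\Theta'/\psi$ on the sphere $\{\Theta=\psi\}$. Then $E1=\max\{\Theta,\psi\}$ and $\Lambda1=1/s$. Moreover, $M1$ is the constant $M_0=|\Sigma|^{-1}\int_B(E1)^2$. By \eqref{eq:ab} and \eqref{eq:G}, on $\Sigma$ we have
\[
a=\frac1{s-i},\quad v=s\Rea(\omega a),\quad b=saM_0v,\quad G=sv\Big\{\tfrac12\Rea(\omega a)-M_0\Rea\big[\omega(1+i\kappa)a^2\big]\Big\}.
\]
As $s\to0$, the two real parts tend to $-1/k$ and $-(k-\kappa)/k$. Thus $G$ vanishes for a value of $M_0$ that tends to $1/(2(k-\kappa))$. By hypothesis this limit lies in $(0,r_0/d)$.

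Now $M_0$ is continuous in $\psi$ and tends to $r_0/d$ as $\psi\to1$. Its limit as $\psi\to0$ is at most $s$, because $\Theta\leqslant0$ for $r\leqslant r_0-s$. For each small $s$ we can therefore choose $\psi$ so that $G=0$.

By \eqref{eq:gs}, $\Lambda\geqslant1/s$. Hence $\|R\|\leqslant s$ and $\|v'\|_0\leqslant Cs\|h\|_0$. Also $v=O(s)$, $b=O(s^2)$ and $\|\Lambda R\|\leqslant1$. Formula \eqref{eq:Q} gives
\[
Q(h)\geqslant\big(s\,[\Rea(\omega a)]^2-Cs^2\big)\|h\|_0^2+\gamma\|\nS h\|_0^2 .
\]
Here $\gamma=s^2M_0\Rea(\omega a)\Rea(-i\omega a^2)=s^2M_0(k^{-2}+o(1))$. So $Q$ is $H^1$-coercive for small $s$, and $0<\cJ_1=O(s^2)$. Proposition \ref{prop:real} supplies the traps.

It remains to find the true solutions. Since $u_D=1-E1$, problem \eqref{eq:B} is the equation $\Lambda1=k$. For the medium $m$ it holds on the sphere of radius $r_s$ determined by $\Theta/\Theta'=1/k$, and $r_s\to r_*>r_0$ as $s\to0$. By \eqref{eq:dots} with $\ep=0$, the linearization there is $-k(\Lambda+\kappa)$, an isomorphism $C^{l+1,\alpha}\to C^{l,\alpha}$. By Lemmas \ref{lem:op} and \ref{lem:newton}, applied in the ball of radius $r_s$, this solution persists for the sets $A_j$. A diagonal sequence with $s\to0$ finishes the proof.
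\end{proof}

\subsection{The shape Hessian at a remote critical shape}
The threshold in Theorem \ref{thm:main} comes from the function
\begin{equation}\label{eq:phi}
\varphi(t)=\Rea\frac{\omega}{1-it}+\frac{t}{2k}=\frac{t^3-t+2k}{2k(1+t^2)},\qquad t\geqslant0 .
\end{equation}
Its numerator is smallest at $t=1/\sqrt3$, where it equals $2\big(k-1/(3\sqrt3)\big)$.

\begin{lemma}\label{lem:symbol}
Let $\ep\to0$, let the surfaces and media be as in Lemma \ref{lem:op}(b), and suppose that $\|G\|_{L^\infty}=O(\ep)$. Then $v=1+O(\ep)$ and $2(\Lambda1)(M1)=1+O(\ep)$ on the surface, and
\begin{equation}\label{eq:symbol}
Q(h)=\int_{\Sigma_\rho}h\,\Lambda\varphi(\ep\Lambda)h+O(\mathcal E),\qquad \mathcal E=\|h\|_0^2+\ep^2\|h\|_1^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $R=1-\tau R\Lambda$. By Lemma \ref{lem:op}(b), $v=1+O(\ep)$, $a=\Lambda1+O(\ep)$ and $b=M1+O(\ep)$ in $C^\infty$. Hence $G=\frac12-(\Lambda1)(M1)+O(\ep)$, which proves the first claims. It follows that, uniformly,
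\[
2ab=1+O(\ep),\qquad \gamma=\frac{\ep}{2k}+O(\ep^2),\qquad \nS\gamma=O(\ep).
\]

The functions $S_ah$, $S_bh$, $T_ah$, $T_bh$ and $v'$ are $O(\mathcal E^{1/2})$ in $L^2$. So all but two terms of \eqref{eq:Q} are $O(\mathcal E)$. The first of the two is
\[
\int\nS(\gamma h)\cdot\nS h=\frac{\ep}{2k}\|\nS h\|_0^2+O(\mathcal E)=\frac{\ep}{2k}\|\Lambda h\|_0^2+O(\mathcal E).
\]
For the second, recall that $\|\tau\Lambda R\|\leqslant1$, and note that $[\Lambda R,a]=R[\Lambda,a]R$ is uniformly bounded on $L^2$. Therefore
\[
2\int T_bh\;\Lambda RT_ah=2\int bh\;\Lambda R(ah)+O(\mathcal E)=2\int abh\;\Lambda Rh+O(\mathcal E)=\int h\,\Lambda Rh+O(\mathcal E).
\]
Multiplying by $\omega$, taking the real part and adding the first term gives \eqref{eq:symbol}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and of necessity in (ii)]
Let $\Sigma$ be a remote profile, and rescale by $\ep_j=1/L_j$. By \eqref{eq:scale}, the rescaled surfaces satisfy $G=0$ and $Q\geqslant0$, so Lemma \ref{lem:symbol} applies.

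Let $\nu_p$ be the eigenvalues of $\sqrt{-\Delta_\Sigma}$. Weyl's law gives $\nu_{p+1}/\nu_p\to1$. By Lemma \ref{lem:op}(b) and the min--max principle, the $p$th eigenvalue of $\Lambda$ on the $j$th surface is $(1+o(1))\nu_p+O(1)$, uniformly in $p$. So $\Lambda$ has an eigenvalue $\mu_j$ with $\ep_j\mu_j\to1/\sqrt3$. Its normalized eigenfunction $h_j$ has $\mathcal E=O(1)$, and hence
\[
0\leqslant Q(h_j)=\mu_j\varphi(\ep_j\mu_j)+O(1).
\]
Since $\mu_j\to\infty$, we get $\varphi(1/\sqrt3)\geqslant0$. This proves (i).

Next, the functions $E1$ and $\cG E1$ are bounded in $C^\infty$ in a collar of fixed width. Along a subsequence they converge to functions $w,P$, smooth up to $\Sigma$, with
\[
\Delta w=0,\quad -\Delta P=w\quad\text{in the collar},\qquad w=1,\quad P=0,\quad 2\nabla w\cdot\nabla P=-1\quad\text{on }\Sigma .
\]
We use the hodograph method of \cite{KNS}. Near a point of $\Sigma$ with inner normal $e_d$, take $(x_1,\dots,x_{d-1},1-w)$ as coordinates, and take $X=x_d$ and $P$ as unknowns. They solve an analytic second-order system in a half-ball, with analytic boundary conditions. After rescaling the last variable, the principal part of the linearization at the point is
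\[
\Delta\hat X=0,\quad \Delta(\hat P-b\hat X)=0,\qquad\text{with}\quad \hat P=0,\quad \partial_d\hat P=2b\,\partial_d\hat X\quad\text{on the boundary},
\]
where $b=-\dn P\neq0$. For a decaying exponential solution, $\hat P$ is harmonic with zero trace, so $\hat P=0$, and then $\hat X=0$. The system is thus elliptic and satisfies the complementing condition. Smooth solutions of such systems are analytic up to the boundary \cite[\S6.8]{Mo}. Hence $\Sigma$ is analytic.
\end{proof}

\begin{remark}\label{rem:star}
The sets $A_j$ that produce a remote profile cannot be star-shaped for large $j$. Suppose $A$ is star-shaped about $0$. For $t>1$, the maximum principle gives $\cJ_0(A,tB)=t^d\cJ_0(t^{-1}A,B)\geqslant t^d\cJ_0(A,B)$. Hence $\int_\Sigma\big(\frac12-(\Lambda1)(M1)\big)\,x\cdot n\geqslant d\,\cJ_0$. In the rescaled setting the right side is bounded away from zero, which contradicts Lemma \ref{lem:symbol}.
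\end{remark}

\subsection{Analytic shapes are stable for the limit cost}
For $\ep=0$ we have $v=w=E1$ and $G=\frac12-ab$. At a critical shape, \eqref{eq:Q} becomes
\begin{equation}\label{eq:Q0}
Q(h)=\int_B|E(ah)|^2+\int_\Sigma\frac ha\,\Lambda(ah)+\int_\Sigma(\kappa-a)h^2 .
\end{equation}

\begin{proposition}\label{prop:design}
Let $\Sigma$ be real analytic and $\ep=0$. There is a measure medium $m$ in $B$ for which $G=0$ and $Q(h)\geqslant\|h\|_0^2$ for all $h$.
\end{proposition}
\begin{proof}
Let $W_0$ and $\phi_0$ solve
\[
\Delta W_0=W_0,\quad -\dv(W_0^2\nabla\phi_0)=W_0^2\quad\text{in }B,\qquad W_0=1,\quad\phi_0=0\quad\text{on }\Sigma .
\]
Both are positive in $B$. The function $g_0=-\dn\phi_0$ is positive by Hopf's lemma and analytic by boundary regularity. Set $a_0=1/(6g_0)$, and let $t$ be the inward distance to $\Sigma$.

\underline{Step 1: the outer layer.} The Cauchy--Kovalevskaya theorem gives analytic functions near $\Sigma$ with
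\begin{align*}
\Delta\Theta&=0,&\Theta&=a_0t+O(t^2),&\Delta P_1&=0,&P_1&=\frac{t}{2a_0}+O(t^2),\\
\Delta P_2&=-1,&P_2&=-\frac{t^2}2+O(t^3),&\Delta P_3&=\Theta,&P_3&=\frac{a_0t^3}6+O(t^4).
\end{align*}
For small $\delta>0$, put $w=1-\Theta/\delta$ and $P=\delta P_1+P_2+P_3/\delta$. Then $\Delta w=0$ and $-\Delta P=w$. On $\Sigma$ we have
\begin{equation}\label{eq:cauchy}
w=1,\qquad P=0,\qquad \dn w=\frac{a_0}\delta,\qquad -\dn P=\frac{\delta}{2a_0}.
\end{equation}

Let $\Xi_\delta$ be the level set $\{w=\sqrt\delta\}$, and let $B_\delta\Subset B$ be the domain it bounds. It is a graph $t=\delta/a_0+O(\delta^{3/2})$. On it,
\[
P=\frac{\delta^2}{6a_0^2}+O(\delta^{5/2}),\qquad \dn P=O(\delta),\qquad \dn w=\frac{a_0}{\delta}+O(1),
\]
with all remainders in $C^\infty$. Consequently, as $\delta\to0$,
\[
f_\delta:=(P/w)|_{\Xi_\delta}\to0,\qquad g_\delta:=-\dn(P/w)|_{\Xi_\delta}\to\frac1{6a_0}=g_0\qquad\text{in }C^\infty .
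\]

\underline{Step 2: the interior.} For $q\in C^{0,\alpha}(\overline{B_\delta})$ close to $1$, solve
\[
\Delta W=qW,\quad -\dv(W^2\nabla\phi)=W^2\quad\text{in }B_\delta,\qquad W=1,\quad\phi=f_\delta\quad\text{on }\Xi_\delta .
\]
Then $W\in C^{2,\alpha}$ and $\phi\in C^{3,\alpha}$, and $(-\Delta+q)(W\phi)=W$. We seek $q$ such that $\Psi(q,\delta):=-\dn\phi-g_\delta$ vanishes.

Pull back to $B$ by diffeomorphisms that tend smoothly to the identity. Then $\Psi$ takes values in $C^{2,\alpha}(\Sigma)$, both $\Psi$ and $D_q\Psi$ are continuous up to $\delta=0$, and $\Psi(1,0)=0$. Let $E_1$ and $\cG_1$ be the Poisson and Green operators of $-\Delta+1$ in $B$. A variation $\hat q$ changes $W$ by $\hat W=-\cG_1(W_0\hat q)$, and it changes $W\phi$ by $\cG_1(\hat W-\phi_0W_0\hat q)$. For $\hat q=E_1g/W_0$ with $g\in C^{0,\alpha}(\Sigma)$, this gives
\[
D_q\Psi(1,0)\hat q=-E_1^*(\cG_1+\phi_0)E_1g .
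\]

By the calculus of Boutet de Monvel \cite{BdM}, the operators on the right are classical pseudodifferential operators on $\Sigma$. The operator $E_1^*\cG_1E_1$ has order $-3$. Since $\phi_0=g_0t+O(t^2)$, the operator $E_1^*\phi_0E_1$ has order $-2$ and principal symbol
\[
\int_0^\infty g_0\,t\,e^{-2t|\xi|}\,dt=\frac{g_0}{4|\xi|^2}.
\]
Their sum is elliptic, symmetric and positive definite, so it is an isomorphism $C^{0,\alpha}\to C^{2,\alpha}$. The implicit function theorem gives $q_\delta\to1$ with $\Psi(q_\delta,\delta)=0$.

Extend $w$ and $P$ to $B_\delta$ by $\sqrt\delta\,W$ and $\sqrt\delta\,W\phi$. Then $w$, $P/w$ and $\dn(P/w)$ are continuous across $\Xi_\delta$. The outward jump of $\dn w$ is $\mu w$, where $\mu=a_0\delta^{-3/2}(1+o(1))>0$. It follows that the jump of $\dn P$ is $\mu P$. Thus $w$ and $P$ are the state and the adjoint state of the medium
\[
m=q_\delta\,dx|_{B_\delta}+\mu\,d\sigma|_{\Xi_\delta}.
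\]
By \eqref{eq:cauchy}, $2ab=1$, that is, $G=0$.

\underline{Step 3: positivity.} Extend $a_0$ to a smooth positive function on $\overline B$, and let $a=a_0/\delta$ there. The function $\eta=E(ah)/(aw)$ has trace $h$. Apply \eqref{eq:gs} with $f=ah$ and $\zeta=\eta/a$. Then \eqref{eq:Q0} becomes
\[
Q(h)=\int_Bw^2\Big[|\nabla\eta|^2+\Big(\frac{a_0^2}{\delta^2}-|\nabla\log a_0|^2\Big)\eta^2\Big]+\int_\Sigma\kappa h^2 .
\]
For small $\delta$, the coefficient of $\eta^2$ in brackets is at least $c\delta^{-2}$, and $w\geqslant\frac12$ where $t<c\delta$. The trace inequality in that strip reads
\[
\|h\|_0^2\leqslant C\delta\int_{\{0<t<c\delta\}}\big(|\nabla\eta|^2+\delta^{-2}\eta^2\big).
\]
Hence $Q(h)\geqslant(c'/\delta-\max|\kappa|)\|h\|_0^2$. It remains to fix $\delta$ small.
\end{proof}

\subsection{Return to the complex problem}
The equation $G=0$ has order one for $\ep=0$ and order two for $\ep>0$, so the last step is a singular perturbation. This is where the lower bound on $k$ is used.

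\begin{proposition}\label{prop:sing}
Let $k>1/(3\sqrt3)$, and let $\Sigma$ and $m$ be as in Proposition \ref{prop:design}. For small $\ep>0$ there are smooth functions $\rho_\ep$, tending to $0$ in $C^\infty$, such that $\Sigma_{\rho_\ep}$ is critical for $\cJ_\ep$ with $H^1$-coercive Hessian.
\end{proposition}
\begin{proof}
Write $\cF_\ep$ for the gradient and $\cL_0=D\cF_0(0)$. By \eqref{eq:Q0}, $\cL_0$ is elliptic with principal symbol $|\xi|$. It satisfies $\cL_0\geqslant1$, so it is bijective on $C^\infty(\Sigma)$.

\underline{Step 1: coercivity.} Suppose that $\rho_\ep\to0$ in $C^\infty$ and $\|\cF_\ep(\rho_\ep)\|_{L^\infty}=O(\ep^2)$. We claim that $\cL_\ep=D\cF_\ep(\rho_\ep)$ satisfies, for small $\ep$,
\begin{equation}\label{eq:coer}
\int_\Sigma\eta\,\cL_\ep\eta\geqslant c\big(\|\eta\|_0^2+\ep\|\eta\|_1^2\big).
\end{equation}
By \eqref{eq:phi}, $\varphi(t)\geqslant c(1+t)$. So Lemma \ref{lem:symbol} and \eqref{eq:graph} give
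\begin{equation}\label{eq:gard}
\int_\Sigma\eta\,\cL_\ep\eta\geqslant c\big(\|\eta\|_{1/2}^2+\ep\|\eta\|_1^2\big)-C\|\eta\|_0^2 .
\end{equation}
Suppose that the lowest eigenvalue of $\cL_\ep$ is at most $\frac12$ along a sequence $\ep\to0$. By \eqref{eq:gard}, these eigenvalues are bounded, and the normalized eigenfunctions are bounded in $H^{1/2}$. A subsequence converges in $L^2$ to some $\eta\neq0$.

For smooth $\zeta$, the formulas of Proposition \ref{prop:der} and the identity $R=1-\tau R\Lambda$ show that $\cL_\ep\zeta\to\cL_0\zeta$ in $L^2$. Testing the eigenvalue equation with $\zeta$, we find that $\eta$ is an eigenfunction of $\cL_0$ with eigenvalue at most $\frac12$. This is impossible. Hence $\cL_\ep\geqslant\frac12$, which together with \eqref{eq:gard} gives \eqref{eq:coer}.

\underline{Step 2: approximate solutions.} Fix an integer $p\geqslant2$. Insert
\[
R=\sum_{j<p}(-\tau\Lambda)^j+(-\tau)^pR\Lambda^p
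\]
in $w=R1$, \eqref{eq:ab} and \eqref{eq:G}. By Lemma \ref{lem:op}(b), for small $\rho$ bounded in $C^\infty$,
\[
\cF_\ep(\rho)=\cF_0(\rho)+\sum_{1\leqslant j<p}\ep^j\cF^{(j)}(\rho)+O(\ep^p)\quad\text{in }C^\infty .
\]
By Lemma \ref{lem:op}(a), each $\cF^{(j)}$ is a smooth map near $0$ between H\"older spaces of arbitrarily high order, with a finite loss of derivatives.

Substitute $\rho^p_\ep=\sum_{1\leqslant j<p}\ep^j\rho^{(j)}$ and expand in $\ep$. The coefficient of $\ep^j$ is $\cL_0\rho^{(j)}$ plus a smooth function determined by $\rho^{(1)},\dots,\rho^{(j-1)}$. We can therefore choose smooth $\rho^{(j)}$ successively so that $\cF_\ep(\rho_\ep^p)=O(\ep^p)$ in $C^\infty$.

\underline{Step 3: exact solutions.} Fix $l\geqslant1$. At $\rho_\ep^p$ we have $\gamma/\ep\to1/(2k)$ in $C^\infty$. By (F1), the Schauder estimate and interpolation,
\[
|\eta|_{l+2}\leqslant C\ep^{-N}\big(|\cL_\ep\eta|_l+\|\eta\|_0\big),
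\]
where $N$ depends on $l$ but not on $p$. By \eqref{eq:coer}, $\|\eta\|_0\leqslant C\|\cL_\ep\eta\|_0$. The operator $\cL_\ep:C^{l+2,\alpha}\to C^{l,\alpha}$ has index zero, so it is invertible with $\|\cL_\ep^{-1}\|\leqslant C\ep^{-N}$. After enlarging $N$, (F1) gives the same bound for $D^2\cF_\ep$.

Now take $p>3N+1$. Lemma \ref{lem:newton} gives a zero $\rho_\ep$ of $\cF_\ep$ with $|\rho_\ep-\rho_\ep^p|_{l+2}=O(\ep^{p-N})$. For $p$ large this preserves $\gamma>0$, so $\rho_\ep$ is smooth by (F3). Letting $l$ grow slowly as $\ep\to0$, we obtain $\rho_\ep\to0$ in $C^\infty$. Step 1 then applies to $\rho_\ep$ and gives coercivity.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}(ii)]
Let $\Sigma$ be analytic. Take $m$ from Proposition \ref{prop:design}, and a connected open set $U\Subset B$ containing its support. Let $K=\overline U$ and $\ep_j=1/L_j\to0$. The surfaces of Proposition \ref{prop:sing} have positive cost, because $v=1+O(\ep_j)$ on them. For each large $j$, Proposition \ref{prop:real} replaces $m$ by an elementary subset of $U$ and moves the surface by less than $1/j$ in $C^j$. By \eqref{eq:scale}, dilation by $L_j$ gives the required traps.
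\end{proof}

\section{The Sobolev gradient flow near a trap}\label{sec:5}
The algorithm of \cite{R} is a discretization of the flow with normal speed $V\cdot n$, where
\[
-\Delta V+V=0\ \text{in }\Omega,\qquad V=0\ \text{on }\Gamma,\qquad \dn V=-k^2G\,n\ \text{on }\Sigma,
\]
and $G$ is computed with $m=\overline A$ and $\ep=1$.

\begin{proposition}
Let $\Sigma$ be a trap. If $\rho^0$ is smooth and $|\rho^0|_2$ is small, then the flow starting at $\Sigma_{\rho^0}$ exists for all $t\geqslant0$, and $|\rho(t)|_2\leqslant Ce^{-ct}|\rho^0|_2$ with $c>0$.
\end{proposition}
\begin{proof}
By (F1) and Schauder theory, the flow has the form $\partial_t\rho=\Phi(\rho)$, where $\Phi:C^{2,\alpha}\to C^{1,\alpha}$ is smooth near $0$ and $\Phi(0)=0$. Its linearization is $-k^2\mathcal N\cL$. Here $\mathcal Ng$ is the normal trace of the field $V$ above with Neumann datum $gn$. The operator $\mathcal N$ is symmetric and positive definite, with principal symbol $|\xi|^{-1}$.

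Thus $\mathcal N\cL$ is a classical elliptic operator with positive principal symbol $\gamma|\xi|$. Its negative is therefore sectorial on $C^{1,\alpha}$, with domain $C^{2,\alpha}$ and compact resolvent. If $\mathcal N\cL h=zh$ with $h\neq0$, then $\int_\Sigma\cL\bar h\;\mathcal N\cL h=z\int_\Sigma h\,\cL\bar h$, so $z>0$.

The principle of linearized stability \cite[Thm.~9.1.2]{L} gives global existence and exponential decay for small data when the linearization is sectorial with negative spectral bound. It requires $\Phi(\rho^0)$ to lie in the closure of the domain, which holds because $\rho^0$ is smooth.
\end{proof}

For the traps of Theorem \ref{thm:convex}, the velocity therefore tends to zero and the cost can be made to fall below any given tolerance. The limit nevertheless stays at a distance close to $r_*-r_0$ from the solution constructed there.

\section{Conclusions and future works}
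The coercivity condition that fails at every solution of the Bernoulli problem does hold at some false minimizers of the CCBM cost. These can be convex, which cannot happen for the Kohn--Vogelius cost. Far from the fixed boundary they take every analytic profile when $|\lambda|>1/(3\sqrt3)$, and none when $|\lambda|<1/(3\sqrt3)$.

Three questions remain open. We have not decided the case $|\lambda|=1/(3\sqrt3)$, where the remainder in \eqref{eq:symbol} matters. Our planar sets $A$ are disconnected, and we do not know whether a planar Jordan curve $\Gamma$ admits a trap. Finally, Remark \ref{rem:star} excludes remote profiles for star-shaped $A$, but it does not exclude other traps for such sets.

\appendix
\section{Appendix: proof of Lemma \ref{lem:op}}
(a) Pull back to $B$ by a diffeomorphism that is affine in $\rho$ and equals the identity near $K$. The Laplacian becomes a divergence-form operator whose coefficients depend smoothly on $\rho$ in $C^{l-1,\alpha}$. The medium is unchanged. The energy estimates are independent of the medium, since it only adds a nonnegative term or restricts the test space. The Schauder estimates in a collar of $\Sigma$ disjoint from $K$ are also independent of it. Differentiating the equations in $\rho$ and applying these two estimates proves the claim for $\Lambda=\dn E$ and $M=-\dn\cG E$.

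The Schauder estimate for the Neumann condition gives $|g|_l\leqslant C(|\Lambda g|_{l-1}+\|g\|_0)$. For $g=Rf$ we have $\tau\Lambda g=f-g$ and $\|g\|_0\leqslant C\|f\|_0$. Interpolation then gives $|Rf|_l\leqslant C\ep^{-N}|f|_{l-1}$. The bound from $H^{-1/2}$ to $H^{1/2}$ follows from the spectral theorem. Derivatives of $R$ are estimated from $DR=-\tau R(D\Lambda)R$.

(c) Let $E_0$ be the harmonic extension to $B$. Let $\chi$ be a smooth cutoff equal to $1$ near $\Sigma$ and to $0$ near $K$. The operator $Zf=\Delta(\chi E_0f)$ is bounded from every $H^{-s}(\Sigma)$ to $L^2(B)$, and $E_m=\chi E_0+\cG_mZ$. With $\mathcal D=\cG_m-\cG_{m'}$ we get
\[
\Lambda_m-\Lambda_{m'}=\dn\mathcal DZ,\qquad M_m-M_{m'}=E_m^*\mathcal DZ+(E_{m'}^*\mathcal DZ)^* .
\]
For $F\in L^2(B)$, the function $\mathcal DF$ is harmonic in $B\setminus K$ and vanishes on $\Sigma$. All its derivatives near $\Sigma$ are therefore bounded by $C\|\mathcal DF\|_{L^2}$. Local boundary regularity gives the same bounds for $E_m^*\mathcal DF=-\dn\cG_m\mathcal DF$. This proves (c).

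(b) For $m=0$, it is classical that $\Lambda$ has order one and principal symbol $|\xi|$, and that $M$ has order $-1$. The symbol estimates are uniform for surfaces in a bounded subset of $C^\infty$. The proof of (c), applied on $\Sigma_\rho$ with $m'=0$, shows that a medium adds uniformly smoothing operators. This proves the claims for $\Lambda$, $M$ and $[\Lambda,f]$.

For $\ep>0$, $R$ is the inverse of a classical elliptic operator. It commutes with $\Lambda$ and is a contraction on $L^2(\Sigma_\rho)$. So it is a contraction for the norm $\|(1+\Lambda)^sf\|_0$, which is uniformly equivalent to $\|f\|_s$. \qed

\end{document}
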